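# On Compiling Neurons with Bounded Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

A neuron can be explained and verified efficiently once it has been compiled into an Ordered Binary Decision Diagram (OBDD). Since exact compilation can take exponential space, the usual remedy is to compile a nearby neuron with small integer weights. We ask how far this remedy is from the best possible trade-off between size and error, and we determine that trade-off up to logarithmic factors. For inverse-polynomial $\epsilon$ and any product distribution, every neuron with $n$ inputs is approximated to error $\epsilon$ by an OBDD with $\tilde O(n^{3/2}+n^{7/6}/\epsilon)$ nodes, improving on the known bound $O(n^2/\epsilon)$. A neuron with random weights needs this many nodes under every variable order. In contrast, every *neuron* that approximates it needs $\Omega(n^2/\epsilon)$ nodes, however it was trained. The saving comes from arranging the inputs into about $n^{1/3}$ groups, each with its own step-size. We also obtain the optimal trade-off between size and accuracy for generatively trained neurons.

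## 1 Introduction

One way to obtain guarantees about a classifier is to translate it into a representation on which reasoning is tractable (Chan and Darwiche 2003; Shih, Choi, and Darwiche 2018). The OBDD is a common choice, but a single neuron may already need an OBDD of exponential size (Hosaka et al. 1997). Some accuracy must then be exchanged for space.

Kennedy, Kindo, and Choi (2023) make this exchange during training. They restrict the weights of a neuron to multiples of $1/k$, for a common step-size $k$, and place a budget on the aggregate weight. The trained neuron is compiled exactly. By varying $k$, they trace an empirical curve of OBDD size against accuracy.

In this paper, we ask what the *optimal* curve is, and whether compiling a neuron can reach it. For a neuron with $n$ random weights, the smallest size that achieves error $\epsilon$ is as follows.

| The OBDD represents | Optimal size |
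|---|---|
| a weight-budgeted neuron | $\Theta(n^2/\epsilon)$ |
| any neuron | $\Theta(n^2/\epsilon)$ |
| any Boolean function | $\tilde\Theta(n^{3/2}+n^{7/6}/\epsilon)$ |

The last upper bound holds for every neuron and every product distribution. A weight budget is thus optimal among neurons, but insisting on a neuron costs a factor as large as $n^{5/6}$. Moreover, up to logarithms, error $n^{-1/3}$ costs no more than a small constant error. Our main observation is that a step-size can be chosen to fit $n^{2/3}$ of the weights almost exactly. An OBDD can read those inputs together and then change its step-size.

The best earlier general bound that we know is width $O(n/\epsilon)$, and hence size $O(n^2/\epsilon)$, due to Meka and Zuckerman (2010). Gopalan, Klivans, and Meka (2010) gave efficient versions with relative error under broader distributions. Chubarian and Turán (2020) extended these to Bayesian network classifiers of bounded tree-width. Servedio (2007) studied approximation by neurons of low weight. Randomized rounding of weights and of partial sums is used in knapsack counting (Dyer 2003; Feng and Jin 2025), and we use the latter as well. Lower bounds for approximate compilation are known for other functions (de Colnet and Mengel 2020). Closest to our setting, Braverman, Garg, and Zamir (2021) found a cube-root threshold for the memory needed to detect the bias of a coin. The term $n^{3/2}$ in our lower bound is a form of that phenomenon. Our contributions are the term $n^{7/6}/\epsilon$, from above and below, and the separation from neurons.

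Section 2 fixes terminology. Section 3 gives the lower bounds, and Section 4 gives the matching construction. Section 5 treats classification accuracy, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 Technical Preliminaries

**Definition 1** (Linear Classifier). *A linear classifier, or neuron, with weights $\mathbf w\in\mathbb R^n$ and threshold $T$ maps $\mathbf x\in\{-1,+1\}^n$ to $1$ if $\mathbf w\cdot\mathbf x\ge T$, and to $0$ otherwise. If its parameters are integers, its aggregate weight is $W=|T|+\sum_i|w_i|$.*

An OBDD is a rooted acyclic graph whose internal nodes each test one feature and whose sinks are labeled $0$ and $1$. All paths respect one order of the features, and may skip features. The *size* is the number of nodes. A diagram is *layered* if it skips none of the features that it uses. Its *width* is then the largest number of nodes in a layer.

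**Theorem 1** (Shi et al. 2020). *A linear classifier with integer parameters and aggregate weight $W$ has an OBDD of size $O(nW)$.*

**Definition 2** ($\epsilon$-Compilation). *An $\epsilon$-compilation of $f$ is an OBDD, in any variable order, whose function $g$ satisfies $\Pr(g(\mathbf x)\ne f(\mathbf x))\le\epsilon$. The distribution is uniform unless another is named.*

Throughout, $C\ge1$ is an arbitrary fixed constant and $n$ is large. We write $\epsilon_0>0$ for a sufficiently small constant. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $\log n$. These powers, and all constants, may depend on $C$. A probability is *negligible* if it is $n^{-\omega(1)}$.

We write $\langle z\rangle\in(-\frac12,\frac12]$ for the residue of $z$ modulo $1$. For a set $I$ of features, $S_I=\sum_{i\in I}w_ix_i$, and $S$ is the sum over all features. The concentration function of a random variable $Z$ is

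$$Q(Z,t)=\sup_s\Pr(|Z-s|\le t).$$

## 3 On the Cost of Approximating a Classifier

Our hard classifiers are those for which no step-size fits unusually many weights.

**Definition 3** (Generic Classifier). *Let $\gamma_1=(C\log n/n)^{1/3}$ and $\gamma_2=10^{-4}$. A classifier with $T=0$ and $\mathbf w\in[1,2]^n$ is generic if, for every $\xi\in[\frac12,n^{C+2}]$ and $\gamma\in\{\gamma_1,\gamma_2\}$, at most $60\gamma n$ weights satisfy $|\langle\xi w_i/\pi\rangle|\le\gamma$.*

**Proposition 1.** *Independent uniform weights from $[1,2]$ give a generic classifier with probability $1-o(1)$.*

Suppose first that we replace the classifier by another neuron and compile that neuron exactly.

**Theorem 2.** *Let $f$ be generic and $n^{-C}\le\epsilon\le\epsilon_0$. Every $\epsilon$-compilation of $f$ that represents a linear classifier has size $\Omega(n^2/\epsilon)$. This size is attained by a classifier of aggregate weight $O(n/\epsilon)$.*

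Without the requirement of linearity, we obtain a weaker bound.

**Theorem 3.** *Let $f$ be generic and $n^{-C}\le\epsilon\le\epsilon_0$. Every $\epsilon$-compilation of $f$ has size*

$$\Omega\left(n^{3/2}+\frac{n^{7/6}}{\epsilon\,(\log n)^{1/6}}\right).$$

The idea behind the second term is that any $n^{2/3}$ or so generic features have a sum that behaves like a continuous variable. Whatever its order, a diagram of width $K$ must therefore round its running sum about $n^{1/3}$ times, each time by about $\sqrt n/K$. These errors accumulate to $n^{1/6}\sqrt n/K$, which must be $O(\epsilon\sqrt n)$.

## 4 A Nearly Optimal Compilation

We now show that Theorem 3 is tight, and that no classifier is substantially harder than a generic one.

**Theorem 4.** *Let $n^{-C}\le\epsilon\le\frac12$. Under any product distribution, every linear classifier has a layered $\epsilon$-compilation of width $\tilde O(\sqrt n+n^{1/6}/\epsilon)$, and hence of size*

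$$\tilde O\big(n^{3/2}+n^{7/6}/\epsilon\big).$$

The variable order comes from the following lemma. Its proof uses a random dilation, as in the argument of Erdős (1965) for sum-free sets.

**Lemma 1** (Grouping). *Any $m$ weights with $|w_i|\ge\delta>0$ can be partitioned into at most $3m^{1/3}$ groups, where each group $G$ has a step-size $k\in[1/\delta,2/\delta]$ with $\sum_{i\in G}\langle kw_i\rangle^2\le2$.*

*Proof.* Draw $k$ uniformly from $[1/\delta,2/\delta]$. Each $kw_i$ is uniform on an interval of length at least $1$, and at least half of this interval consists of whole periods. So $|\langle kw_i\rangle|\le m^{-1/3}$ with probability at least $m^{-1/3}$. For some $k$ this holds for at least $\lceil m^{2/3}\rceil$ weights. Form a group from exactly that many, and repeat on the rest. By concavity, each round lowers the cube root of the number of remaining weights by at least $\frac13$. □

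The diagram reads one group at a time. Within a group of step-size $k$, its state is a multiple of $1/k$, and it uses the weights $\hat w_i=w_i-\langle kw_i\rangle/k$. On entering the group, it converts its old state $s$ to

$$\lfloor ks+u\rfloor/k,\tag{1}$$

where $u$ is uniform on $[0,1)$ and is drawn once per group. This conversion is unbiased. The values of $u$ are eventually fixed, so the diagram is deterministic.

### 4.1 An Example

Take the weights $(1.00,\,1.20,\,1.51,\,1.60)$. Rounding all of them with $k=2$, or all of them with $k=2.5$, changes some weight by $0.2$. Instead, read $x_1,x_3$ with $k=2$, and then $x_2,x_4$ with $k=2.5$. Now only one weight changes, by $0.01$. In exchange we pay for one conversion. For instance, the state $0.5$ becomes $0.4$ with probability $\frac34$ and $0.8$ otherwise.

The exchange pays off when the groups are long. For $n$ generic weights and $\delta\le1$, each group adds $O(\delta^2)$ to the variance of the error. The total error is then about $n^{1/6}\delta$, compared with $n^{1/2}\delta$ for a common step-size. We can tolerate an error of about $\epsilon\sqrt n$, so we take $\delta\approx\min(1,\epsilon n^{1/3})$. The running sum rarely leaves a range of length $\tilde O(\sqrt n)$, which gives the width in Theorem 4.

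### 4.2 Arbitrary Weights

In general, $S$ may cluster near the threshold, so it may have to be computed far more precisely. We show that the running sums must then cluster too, once a few features are set aside.

For the upper bounds, we recode each feature as the indicator of its less likely value, adjusting $\mathbf w$ and $T$. We drop constant features and zero weights. This leaves at most $n$ independent bits $x_i\in\{0,1\}$ with means $0<p_i\le\frac12$. Write $p(E)=\sum_{i\in E}p_i$.

**Lemma 2** (Covering). *Suppose that $t>0$ and $Q(S,t)\ge q\ge n^{-2C}$. There is a set $E$ of features with $p(E)\le n^{1/6}$ and the following property. For every $I$ disjoint from $E$, some union of $\tilde O(1/q)$ intervals of length $t$ contains $S_I$, except with negligible probability.*

This is a statement of inverse Littlewood–Offord type. Its proof begins and ends with the level sets and dual sets of Halász (1977) and Nguyen and Vu (2011). Applying the inverse theorem of Nguyen and Vu directly would lose a power of $n$ for so small an exceptional set, so we give a separate argument.

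The features in $E$ are read last, by a variant of the quantile rounding of Meka and Zuckerman (2010).

**Lemma 3** (Finishing). *Let $E$ consist of $m$ features. There is a layered diagram of width $O((1+p(E))/\epsilon)$, with a start node assigned to each real $s$, that decides whether $s+S_E\ge0$ with error probability at most $\epsilon$. Given $\tau>0$, an additional width of $O(m+m\sum_{i\in E}|w_i|/\tau)$ ensures that errors occur only when $0\le s+S_E<\tau$.*

## 5 Size versus Accuracy

So far we have measured disagreement with the classifier. A generative model also lets us measure accuracy against the true label. We use the model of Kennedy, Kindo, and Choi (2023).

**Definition 4** (Generative Model). *Let $\sigma(z)=(1+e^{-z})^{-1}$. In the model with parameters $(b,\mathbf w)$, we have $\Pr(Y{=}1)=\sigma(b)$. The features $x_i\in\{-1,+1\}$ are independent given $Y$, and feature $i$ agrees with the label with probability $\sigma(w_i)$.*

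The most accurate classifier for this model is the neuron $b+\mathbf w\cdot\mathbf x\ge0$. The *excess error* of an OBDD is the amount by which its accuracy falls short of that neuron's.

**Theorem 5.** *Let $n^{-C}\le\Delta\le\epsilon_0$. Every generative model has an OBDD with excess error at most $\Delta$ and size*

$$\tilde O\big(n^{3/2}+n^{7/6}/\sqrt\Delta\big).$$

*For the model $(0,\mathbf w/\sqrt n)$ with $\mathbf w$ generic, this size is optimal up to logarithmic factors, and an OBDD that represents a linear classifier needs size $\Omega(n^2/\sqrt\Delta)$.*

For instance, $\tilde O(n^{3/2})$ nodes always suffice for excess error $n^{-2/3}$. A compiled neuron can need $\Omega(n^{7/3})$ nodes to be as accurate.

## 6 Conclusion

We determined the worst-case size of an approximate compilation of a neuron, up to logarithmic factors, for both disagreement and excess error. Reaching this size requires leaving the class of neurons, and a sequence of integer sums with different step-sizes is enough.

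Our results concern additive, inverse-polynomial error. They bound size, and we have not bounded the time needed to find the set $E$ of Lemma 2. The construction also chooses its own variable order, so it remains open how much of the saving survives when many neurons must share one order.

## A Proofs

Besides the Chernoff and Azuma–Hoeffding bounds, we use three standard inequalities.

* **(F1)** (Esseen 1966.) We have $Q(Z,t)=O\big(t\int_{-1/t}^{1/t}|\mathbb E e^{\mathrm i\xi Z}|\,d\xi\big)$.
* **(F2)** (Kolmogorov–Rogozin; see Esseen 1966.) For independent $Z_j$ and $\lambda\ge\delta>0$, we have $Q(\sum_jZ_j,\lambda)=O\big(\frac\lambda\delta\,[\sum_j(1-Q(Z_j,\delta))]^{-1/2}\big)$.
* **(F3)** (Bernstein's inequality; Pinelis 1994.) Let $Z_j$ be independent mean-zero vectors in a Hilbert space, with $\|Z_j\|\le B$ and $\sum_j\mathbb E\|Z_j\|^2\le B^2$. For $\lambda\ge1$, we have $\Pr(\|\sum_jZ_j\|\ge\lambda B)\le2e^{-\lambda/3}$.

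Since $|\sin\pi z|\ge2|\langle z\rangle|$, for $p\le\frac12$ we also have

$$|1-p+pe^{2\pi\mathrm iz}|\le e^{-4p\langle z\rangle^2},\qquad|\cos\pi z|\le e^{-2\langle z\rangle^2}.\tag{2}$$

### A.1 Lower Bounds

In this subsection, $\mathbf x$ is uniform on $\{-1,+1\}^n$.

*Proof of Proposition 1.* Fix $\gamma$ and $\xi\ge\frac12$. The variable $\xi w_i/\pi$ is uniform on an interval of length at least $1/(2\pi)$. So $|\langle\xi w_i/\pi\rangle|\le2\gamma$ with probability at most $4\gamma(1+2\pi)<30\gamma$. By the Chernoff bound, more than $60\gamma n$ weights satisfy this with probability at most $e^{-10\gamma n}$. Take a union bound over a grid of spacing $\gamma$ in $[\frac12,n^{C+2}]$. Moving $\xi$ to the grid changes each $\xi w_i/\pi$ by at most $\gamma$. □

We next record a local limit estimate, proved by the standard Fourier method.

**Lemma 4.** *Let $Z=\sum_{i=1}^mv_ix_i$ with $v_i\in[\frac12,3]$, and let $\varphi(\xi)=\prod_i\cos(\xi v_i)$. Suppose that $H\ge1$ and $\int_{1/2}^H|\varphi|\le1/m$. Then every interval $J$ of length at least $14/H$ has $\Pr(Z\in J)=O(|J|/\sqrt m)$. If also $J\subseteq[-M\sqrt m,M\sqrt m]$, with $M$ fixed and $m$ large, then $\Pr(Z\in J)=\Omega(|J|/\sqrt m)$.*

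*Proof.* Let $\nu=\sum_iv_i^2$. For $|\xi|\le\frac12$, we have $0\le\varphi(\xi)\le e^{-\nu\xi^2/2}$. The upper bound follows from (F1). Rescaling $\xi$ by $\sqrt\nu$ and using dominated convergence also gives

$$\int_{-H}^H\big|\varphi(\xi)-e^{-\nu\xi^2/2}\big|\,d\xi=o(m^{-1/2}).$$

Selberg's function $\psi(y)=\sin^2(\pi y)/(\pi^2y^2(1-y^2))$ is at most the indicator of $(-1,1)$. It has integral $1$, and its Fourier transform is continuous and supported in $[-2\pi,2\pi]$. For $7/H\le\delta\le14$, Fourier inversion therefore gives

$$\Pr(|Z-z|<\delta)\ge\mathbb E\,\psi\Big(\frac{Z-z}\delta\Big)=\delta\left(\frac{e^{-z^2/2\nu}}{\sqrt{2\pi\nu}}+o(m^{-1/2})\right).$$

Longer intervals can be subdivided. □

Let $\mathbf w$ be generic, and put $\ell=\lceil120\gamma_1n\rceil=\Theta(n^{2/3}\log^{1/3}n)$. Suppose that $|I|\ge\ell$ and $\xi\in[\frac12,n^{C+2}]$. At least $60\gamma_1n$ features of $I$ have $|\langle\xi w_i/\pi\rangle|>\gamma_1$, so (2) gives $\prod_{i\in I}|\cos\xi w_i|\le n^{-120C}$. By Lemma 4, for all intervals with $|J|\ge n^{-C-1}$,

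$$\Pr(S_I\in J)=O\big(|J|/\sqrt{|I|}\big)\quad\text{if }|I|\ge\ell,\tag{3}$$

$$\Pr(S_I\in J)=\Omega\big(|J|/\sqrt n\big)\quad\text{if }|I|\ge n/4\text{ and }J\subseteq[-10\sqrt n,10\sqrt n].\tag{4}$$

*Proof of Theorem 2.* For the upper bound, let $v_i$ be the integer nearest to $kw_i$. Split $(\mathbf v/k-\mathbf w)\cdot\mathbf x$ as $U'+U''$ over two halves of the features. The classifier $\mathbf v\cdot\mathbf x\ge0$ errs only if $|S|\le2|U'|$ or $|S|\le2|U''|$. For each event, condition on the corresponding half and apply (3) to the other half. The error probability is $O(1/k+n^{-C-1})$. So some $k=O(1/\epsilon)$ suffices, and Theorem 1 applies.

For the lower bound, suppose that $\mathbf v\cdot\mathbf x\ge T$ has error at most $\epsilon$.

**Step 1: after positive rescaling, $\|\mathbf v-\mathbf w\|_2=O(\epsilon\sqrt n)$.** Write $\mathbf v=\alpha\mathbf w+\mathbf u$ with $\mathbf u\perp\mathbf w$. If $\mathbf u=0$, then $\alpha>0$ and we are done. Otherwise scale so that $\|\mathbf u\|_2=1$, and put $U=\mathbf u\cdot\mathbf x$.

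Let $r=\kappa\epsilon\sqrt n$, where $\kappa$ is a large constant and $\epsilon_0\le1/\kappa$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes outside $(0,1)$ and equals $1$ on $[\frac13,\frac23]$. By (3) and (4), $\mathbb E\chi(S/r)=\Theta(r/\sqrt n)$.

Put $\varphi(\xi)=\mathbb Ee^{\mathrm i\xi S}$ and $h(\xi)=\sum_ju_j\tan(\xi w_j)$. For $|\xi|\le\frac12$,

$$\mathbb E[Ue^{\mathrm i\xi S}]=\mathrm i\varphi h,\qquad\mathbb E[(U^2-1)e^{\mathrm i\xi S}]=\varphi\cdot\Big(\sum_ju_j^2\tan^2(\xi w_j)-h^2\Big).$$

Orthogonality gives $h(\xi)=O(|\xi|^3\sqrt n)$, and $|\varphi(\xi)|\le e^{-n\xi^2/2}$ on this range. So both expressions have absolute integral $O(n^{-3/2})$ there. For $\frac12\le|\xi|\le n^{C+2}$, expand the two expectations over the monomials of $U$ and $U^2-1$. Each term contains all but at most two of the factors $\cos\xi w_j$, and is exponentially small by genericity with $\gamma_2$. Larger $\xi$ contribute negligibly, because $|r\xi|\ge n^2$ and $\hat\chi$ decays faster than any power. Fourier inversion now shows that $\mathbb E[U\chi(S/r)]$ and $\mathbb E[(U^2-1)\chi(S/r)]$ are $O(rn^{-3/2})$. Splitting $U$ into halves and using (3), as above, gives $\mathbb E[U^4\chi(S/r)]=O(r/\sqrt n)$.

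Under the distribution reweighted by $\chi(S/r)$, the variable $U$ thus has mean $o(1)$, second moment $1+o(1)$ and bounded fourth moment. By Hölder's inequality its absolute value has mean $\Omega(1)$, and hence so does its negative part. By Cauchy–Schwarz, there is a constant $c>0$, independent of $\kappa$, such that under the uniform distribution

$$\Pr(0<S<r,\ U<-c)\ge c\kappa\epsilon.$$

By symmetry, the event $\{-r<S<0,\ U>c\}$ has the same probability. Choose $\kappa>1/c$. If $\alpha r\le c$, the classifier errs throughout the first event when $T\ge0$, and throughout the second when $T<0$. Hence $\alpha>c/r$, and dividing by $\alpha$ proves the claim. Since the classifier is nearly balanced, Chebyshev's inequality then gives $|T|=O(\sqrt n)$.

**Step 2: the partial sums of $\mathbf v$ are dense.** For a large constant $\kappa'$, all but $n/100$ features satisfy $|v_i-w_i|\le\kappa'\epsilon$. Call these features *faithful*. Put $H=\gamma_2/(\kappa'\epsilon)$ and $\eta=14/H=\Theta(\epsilon)$. For small $\epsilon_0$, we have $\eta\le\frac12$, and faithful weights lie in $[\frac12,3]$.

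For $\xi\in[\frac12,H]$, all but $0.006n$ faithful features have $|\langle\xi v_i/\pi\rangle|\ge\gamma_2/2$. So Lemma 4 applies to any $\lceil n/10\rceil$ faithful features, and their signed sums meet every interval of length $\eta$ in $[-4,4]$. Their signed sums also come within $3$ of every point of $[-n/20,n/20]$, as we see by flipping one sign at a time.

Any set of at least $n/4$ features contains two disjoint such collections. Its remaining features can be signed to contribute at most $\|\mathbf v\|_2=O(\sqrt n)$ in absolute value. Its signed sums therefore meet every interval of length $\eta$ in $[-n/30,n/30]$.

**Step 3: counting nodes.** Fix any order and a faithful feature $i$ with at least $n/4$ features on each side. By Step 2, there are $\Omega(n/\eta)$ prefix sums in $[-n/40,n/40]$ that are pairwise at least $2\eta$ apart. By Step 2 applied to the suffix, the corresponding subfunctions are distinct and all depend on $x_i$. Each needs its own node labeled $x_i$. There are $\Omega(n)$ choices of $i$, which gives size $\Omega(n^2/\epsilon)$. □

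*Proof of Theorem 3.* Let an OBDD of size $N$ compute $g$, with error at most $\epsilon$. We first prove the second term for $\epsilon\le n^{-1/4}$. For larger $\epsilon$, the first term dominates. We may assume that $N\le n^{3/2}/\epsilon$.

**Step 1: choosing cuts.** Condition on the path taken by the input. Then $g$ is constant, and the skipped features are uniform. The sum over the tested features is $\mathbb E[S\mid\text{path}]$, which has second moment at most $4n$.

Fix constants $\beta,M>0$. If a path skips at least $\beta n$ features and its tested sum has absolute value at most $M\sqrt n$, then its conditional error is $\Omega(1)$ by the central limit theorem. So the probability of skipping at least $\beta n$ features is at most $4/M^2+o(1)$. As $\beta$ and $M$ are arbitrary, the expected number of skipped features is $o(n)$.

Thus all but $o(n)$ features are tested with probability at least $0.99$. At most $n/10$ features label more than $K=10N/n$ nodes. Number the features in the order of the diagram. For at least $n/3$ positions $a\in[n/4,3n/4]$, feature $a+1$ is tested with probability at least $0.99$ and labels at most $K$ nodes. Taking every $\ell$-th such position gives cuts $a_0<\dots<a_m$, with $m=\Omega(n/\ell)$ and $\ell_j=a_j-a_{j-1}\ge\ell$.

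Let $S_j$ be the sum over the first $a_j$ features, and let $Z_j=S_j-S_{j-1}$. Let $V_j$ be the node reached once those features are set.

**Step 2: a node locates the running sum.** Let $h(v)$ be the acceptance probability from node $v$, and put $F_j(s)=\Pr(s+S-S_j\ge0)$. Conditioning on the first $a_j$ features shows that $\mathbb E|h(V_j)-F_j(S_j)|\le\epsilon$.

Let $\theta_j(v)$ be the supremum of the $s\in[-10\sqrt n,10\sqrt n]$ with $F_j(s)\le h(v)$, or the left endpoint if there are none. If $s$ is in this range and $|s-\theta_j(v)|>r\ge n^{-C-1}$, then (4) gives $|F_j(s)-h(v)|=\Omega(r/\sqrt n)$. By Markov's inequality,

$$\Pr\big(|S_j|\le10\sqrt n,\ |S_j-\theta_j(V_j)|>r\big)=O(\epsilon\sqrt n/r).\tag{5}$$

**Step 3: each block leaves some uncertainty.** Fixing the sequence $\mathbf V=(V_0,\dots,V_m)$ imposes a separate condition on each block of features. Given $\mathbf V$, the variables $S_0,Z_1,\dots,Z_m$ are therefore independent, and the law of $Z_j$ depends only on $(V_{j-1},V_j)$.

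Put $\delta=c\sqrt n/K$ for a small constant $c$. Our assumption on $N$ gives $\delta\ge n^{-C-1}$. Let $J(V_{j-1},V_j)$ be a closed interval of length $2\delta$ with the largest conditional probability of containing $Z_j$, and call this probability $q_j$. Choose $J$ arbitrarily for pairs that do not occur. We claim that

$$\mathbb Eq_j=\Pr\big(Z_j\in J(V_{j-1},V_j)\big)\le\tfrac12.\tag{6}$$

By Step 1, Chebyshev's inequality and (5), the following all hold except with probability $0.09+o(1)$:

* the node $V_j$ is labeled by feature $a_j+1$;
* $|Z_j|\le10\sqrt{\ell_j}$;
* $|S_j-\theta_j(V_j)|\le\sqrt{\ell_j}$.

When they hold, the event in (6) implies that one of the at most $K$ nodes $v$ with that label satisfies

$$|S_{j-1}-\theta_j(v)|\le11\sqrt{\ell_j}\quad\text{and}\quad Z_j\in J(V_{j-1},v).$$

Unconditionally, $Z_j$ is independent of $(S_{j-1},V_{j-1})$. For a fixed $v$, two applications of (3) bound the probability of this event by $O(\sqrt{\ell_j/n})\cdot O(\delta/\sqrt{\ell_j})$. The sum over $v$ is $O(K\delta/\sqrt n)$, which is at most $\frac14$ for small $c$. This proves (6).

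**Step 4: the uncertainty accumulates.** By (6) and Markov's inequality, $\sum_j(1-q_j)\ge m/4$ with probability at least $\frac13$. Condition on such a $\mathbf V$, and apply (F2) with $\lambda=c'\delta\sqrt m$ for a small constant $c'$. The conditional probability that $|S_m-\theta_m(V_m)|>\lambda$ is at least $\frac12$.

For $j=m$ and $r=\lambda$, the left side of (5) is thus at least $\frac16-0.04$. Hence $\lambda=O(\epsilon\sqrt n)$, that is,

$$N=\Omega(n\sqrt m/\epsilon)=\Omega\big(n^{7/6}(\log n)^{-1/6}/\epsilon\big).$$

**The first term.** For completeness, we prove the cube-root bound in the form needed here. For a node $v$ computing $g_v$, let $h_v=\mathbb Eg_v$ and $\mu_v=\mathbb E[g_vS]$. At the root, the Cauchy–Schwarz and Khintchine inequalities give

$$\mu\ge\tfrac12\mathbb E|S|-\sqrt\epsilon\,\|\mathbf w\|_2=\Omega(\sqrt n).$$

Put $R=\mu/2$, and assign to each node the parabola

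$$P_v(z)=\mu_v-2Rh_v(1-h_v)-R(z-h_v)^2.$$

Suppose that $v$ tests $x_i$ and has children $v_-,v_+$. With $d=h_{v_+}-h_{v_-}$, direct calculation gives

$$P_v=\max(P_{v_-},P_{v_+})-\tfrac12|P_{v_+}-P_{v_-}|+\tfrac12w_id-\tfrac14Rd^2.$$

The last two terms sum to at most $\min(|d|,1/R)$, and $P_{v_+}-P_{v_-}$ is linear with slope $2Rd$. So the area by which $P_v$ exceeds the maximum of its children is at most $1/R^2$.

Insert the nodes from the sinks upward, and track the area under the positive part of the maximum of their parabolas. It starts at $0$ and ends at most $N/R^2$. The parabola of the root is at least $\mu/4$ on $[0,1]$. Hence $N\ge\mu^3/16=\Omega(n^{3/2})$. □

### A.2 Upper Bounds

In this subsection, the features are the bits of Section 4.2.

*Proof of Lemma 2.* Scale so that $t=1$. For a vector $\mathbf v$, write $|\mathbf v|=(\sum_ip_iv_i^2)^{1/2}$, and write $|\mathbf v|_F$ when the sum is restricted to $F$. Let $\mathbf r(\xi)$ have entries $r_i(\xi)=\langle\xi w_i\rangle$. The function $\xi\mapsto|\mathbf r(\xi)|_F$ is even and subadditive.

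Put $R=\log n$ and $\Gamma=\{\xi\in[-1,1]:|\mathbf r(\xi)|\le R\}$. By (F1) and (2), $\Gamma$ has measure $\Omega(q)$. For any random variable $\zeta$ with $|\zeta|\le n$, this measure equals $\int_{-n-1}^{n+1}\Pr(\zeta-z\in\Gamma)\,dz$. Therefore

$$\Pr\big(|\mathbf r(\zeta-z)|\le R\big)\ge n^{-4C}\quad\text{for some real }z.\tag{7}$$

We apply (7) twice, with the parameters

$$d=\lceil800C\rceil,\quad H=\lfloor n^{1/100}\rfloor,\quad m=H^3,\quad\beta=\frac1{4dH},\quad\alpha=\frac\beta{4m},\quad\rho=\frac1{\log^2n}.$$

**Step 1: removing large residues.** Start with $E_0=\emptyset$. In round $j$, look for $\xi_j\in\Gamma$ such that

$$F_j=\{i\notin E_0:|r_i(\xi_j)|>\beta\}\quad\text{satisfies}\quad h_j:=|\mathbf r(\xi_j)|_{F_j}>1/H.$$

Stop if there is none. Otherwise add to $E_0$ every $i$ with $|r_i(\xi_j)|>\alpha$. This raises $p(E_0)$ by at most $R^2/\alpha^2$.

Suppose that $m$ rounds are completed. The sets $F_j$ are disjoint, and $|r_i(\xi_{j'})|\le\alpha$ whenever $i\in F_j$ and $j'<j$. Let $\zeta=\sum_ja_j\xi_j$ for independent fair bits $a_j$. Fix any $z$, and reveal the bits in the order $a_m,\dots,a_1$.

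By subadditivity, at least one value of $a_j$ makes $|\mathbf r(\sum_{j'\ge j}a_{j'}\xi_{j'}-z)|_{F_j}\ge h_j/2$. The unrevealed terms move each coordinate in $F_j$ by at most $m\alpha=\beta/4$ modulo $1$, so they change this norm by at most $h_j/4$. Thus, with conditional probability at least $\frac12$, the bit $a_j$ forces $|\mathbf r(\zeta-z)|_{F_j}\ge1/(4H)$.

Except with probability $e^{-m/8}$, this happens for at least $m/4$ indices. In that case $|\mathbf r(\zeta-z)|^2\ge H/64>R^2$, which contradicts (7).

So the process stops, with $p(E_0)\le mR^2/\alpha^2=\tilde O(n^{0.11})$. From now on, restrict all vectors to the coordinates outside $E_0$. For every $\xi\in\Gamma$, we can write

$$\mathbf r(\xi)=\mathbf u(\xi)+\mathbf e(\xi),\qquad\max_i|u_i(\xi)|\le\beta,\quad|\mathbf u(\xi)|\le R,\quad|\mathbf e(\xi)|\le1/H.$$

**Step 2: bounding the dimension.** We claim that all the vectors $\mathbf u(\xi)$ lie within $\rho$ of a subspace of dimension less than $d$. If not, choose $\xi_1,\dots,\xi_d\in\Gamma$ so that each $\mathbf u(\xi_j)$ is more than $\rho$ from the span of the earlier ones. Let $\zeta=\sum_ja_j\xi_j$, with $\mathbf a$ uniform on $\{1,\dots,H\}^d$, and fix any $z$.

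Suppose that $\mathbf a$ and $\mathbf a'$ both satisfy the event in (7). The vector $\sum_j(a_j-a_j')\mathbf u(\xi_j)$ has entries of absolute value at most $\frac14$, so it equals its own residue. By subadditivity, its norm is at most $2R+d$. At the last index where $\mathbf a$ and $\mathbf a'$ differ, we must then have $|a_j-a_j'|\le(2R+d)/\rho$.

Counting from the last coordinate to the first, at most $(1+(2R+d)/\rho)^d\le H^{d/3}$ vectors $\mathbf a$ satisfy the event. Its probability is at most $H^{-2d/3}<n^{-4C}$, which again contradicts (7).

**Step 3: covering the sums.** By Step 2, the vectors $\mathbf r(\xi)$ for $\xi\in\Gamma$ are covered by $(3R/\rho)^d=\tilde O(1)$ balls of radius $3\rho$. One ball accounts for a subset of $\Gamma$ of measure $\tilde\Omega(q)$. Subtract one element of this subset from all of its elements. We obtain a set $\Gamma'\subseteq[-2,2]$ of the same measure, on which $|\mathbf r(\xi)|\le6\rho$.

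Regard each $r_i$ as an element of $L^2$ of the uniform distribution on $\Gamma'$. Then $\sum_{i\notin E_0}p_i\|r_i\|^2\le36\rho^2$. Form $E$ by adding to $E_0$ every $i$ with $\|r_i\|>6\rho$. This gives $p(E)\le p(E_0)+1\le n^{1/6}$.

Let $I$ be disjoint from $E$. By (F3), $\|\sum_{i\in I}(x_i-p_i)r_i\|\le\frac1{10}$ except with negligible probability. Define

$$\Phi(s)=\mathbb E_{\xi\in\Gamma'}\exp\Big(2\pi\mathrm i\Big(\xi s-\sum_{i\in I}p_ir_i(\xi)\Big)\Big).$$

Since $\xi S_I\equiv\sum_{i\in I}x_ir_i(\xi)$ modulo $1$, the norm bound implies $|\Phi(S_I)|\ge1-2\pi^2/100>\frac12$.

By Plancherel's theorem, $\int|\Phi|^2$ is the reciprocal of the measure of $\Gamma'$. Also, $\Phi$ is $4\pi$-Lipschitz. So every $1$-separated subset of $\{s:|\Phi(s)|\ge\frac12\}$ has $\tilde O(1/q)$ points, and a maximal such subset yields the cover. □

*Proof of Lemma 3.* Number the features of $E$ from $1$ to $m$, and put $F_j(s)=\Pr(s+\sum_{i>j}w_ix_i\ge0)$. Divide the features greedily into at most $2p(E)+1$ consecutive runs, each of total mean at most $1$. Let $\gamma=\epsilon/(12p(E)+4)$.

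For the run that starts after feature $a$, use the grid consisting of $-\infty$ and the points $\min\{s:F_a(s)\ge h\gamma\}$, for integers $1\le h\le1/\gamma$. The diagram maintains the running sum, starting from $s$. It rounds down to the grid at the start of each run and after reading each $1$. It accepts if its final state is nonnegative. Its width is $O(1/\gamma)$.

Rounding down lowers $F_a$ by at most $\gamma$. For $j$ in the run, $\Pr(x_{a+1}=\dots=x_j=0)\ge\frac14$, since $1-p\ge4^{-p}$ for $p\le\frac12$. So the increments of $F_j$ are at most four times those of $F_a$, and rounding lowers $F_j$ by at most $4\gamma$.

Reading a feature preserves the expected value of $F_j$ at the current state. The expected number of roundings is at most $3p(E)+1$. Hence the acceptance probability is at least $F_0(s)-\epsilon$. The diagram never accepts wrongly, so its error is at most $\epsilon$.

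For the second claim, let $B=\sum_{i\in E}|w_i|$. Add to each grid a progression of spacing $\tau/(2m)$, running from $-B$ to at least $B+\tau$. The preceding analysis still applies. Suppose that $s+S_E\ge\tau$, and track the state plus the unread part of $S_E$. While this quantity is nonnegative, the state is at least $-B$. Each of the at most $2m$ roundings therefore lowers the quantity by at most $\tau/(2m)$, or leaves it at least $\tau$. So the diagram accepts. □

**Lemma 5.** *Under the hypothesis of Lemma 2, there is a layered diagram over the features outside $E$, with real-valued sinks and width $\tilde O(\sqrt n+n^{1/6}/q)$, whose output is within $t/2$ of $S-S_E$ except with negligible probability.*

*Proof.* Put $\delta_j=2^{-j}t/(n^{1/6}\log^2n)$. Among the features outside $E$, class $0$ consists of those with $|w_i|\ge\delta_0$. For $j\ge1$, class $j$ consists of those with $\delta_j\le|w_i|<2\delta_j$. Group each nonempty class $j$ by Lemma 1 with parameter $\delta_j$. Read the classes in order of decreasing $j$, group by group, starting from state $0$ and using the conversions (1).

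When the set $I$ has been read and the state is $s$, consider the error

$$e=s-S_I-\sum_{i\in I}p_i(\hat w_i-w_i).$$

The last sum is deterministic. Over the features and the conversions, $e$ is a martingale. In class $j$, a conversion changes it by at most $\delta_j$, and feature $i$ changes it by at most $|\langle kw_i\rangle|\delta_j$. The squares of these bounds total at most $3\delta_j^2$ per group. Through the end of class $j$, they total at most

$$9n^{1/3}\sum_{j'\ge j}\delta_{j'}^2=12n^{1/3}\delta_j^2.$$

By Azuma's inequality and a union bound, $|e|\le n^{1/6}\delta_j\log n\le t/2$ throughout every class $j$, except with negligible probability.

We now count the states that are needed. In class $j$, distinct states of a layer are at least $\delta_j/2$ apart.

* If $j\ge1$, all weights read so far have magnitude below $2\delta_j$. By Hoeffding's inequality, $S_I$ is within $\delta_j\sqrt n\log n$ of its mean, except with negligible probability. So $\tilde O(\sqrt n)$ states suffice.
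* If $j=0$, Lemma 2 and the bound on $e$ confine the state to $\tilde O(1/q)$ fixed intervals of length $2t$, except with negligible probability. So $\tilde O(n^{1/6}/q)$ states suffice.

Keep only these states, and redirect edges into other states arbitrarily. Label each sink by its state minus the deterministic term. By averaging, some fixed choice of the conversions has negligible failure probability. □

*Proof of Theorem 4.* Lower $T$ slightly, without changing $f$, so that no input has $S=T$. Let $t>0$ be the least number with $\Pr(|S-T|\le t)>\epsilon/3$. Then

$$Q(S,t)>\epsilon/3\quad\text{and}\quad\Pr(|S-T|<t)\le\epsilon/3.$$

Apply Lemma 5 with $q=\epsilon/3$. Identify its sink labeled $s$ with the start node for $s-T$ in Lemma 3, used with error $\epsilon/3$. Since $p(E)\le n^{1/6}$, the width is as claimed. The result differs from $f$ only if one of the two diagrams fails or $|S-T|\le t/2$. The total probability is at most $2\epsilon/3+n^{-\omega(1)}\le\epsilon$. □

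### A.3 Accuracy

*Proof of Theorem 5.* Let $L=b+\mathbf w\cdot\mathbf x$ and $D=\cosh(b/2)\prod_i\cosh(w_i/2)$. The model gives the pairs $(\mathbf x,1)$ and $(\mathbf x,0)$ the probabilities $2^{-n}e^{\pm L/2}/(2D)$. So the optimal classifier $f$ has error at most $1/(2D)$, and a function $g$ has excess error

$$D^{-1}\,\mathbb E\big[\,|\sinh(L/2)|\cdot\mathbf 1_{g\ne f}\big].\tag{8}$$

Here and below, expectations and probabilities over $\mathbf x$ are uniform.

**Upper bound.** If a single factor of $D$ is at least $1/\Delta$, then a constant or a single literal has error at most $\Delta/2$, and we are done. Otherwise, if $D>\Delta^{-2}$, discard features until $\Delta^{-1}\le D\le\Delta^{-2}$. The remaining features follow a model of the same form, whose optimal error is at most $\Delta/2$. It therefore suffices to achieve excess error $\Delta/2$ when $D\le\Delta^{-2}$.

In that case $\log D=O(\log n)$, so $\max_i|w_i|=O(\log n)$ and $\sum_iw_i^2=O(\log^2n)$. Also, $\cosh2z\le\cosh^4z$ gives

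$$\mathbb E\sinh^2(L/2)\le\mathbb E\cosh L\le D^4\le n^{8C}.$$

By Cauchy–Schwarz, a negligible event contributes only $n^{-\omega(1)}$ to (8).

Put $\epsilon=\sqrt\Delta/10$. Follow the proof of Theorem 4 for the uniform distribution, lowering the threshold by at most $\epsilon$, with two changes.

* Replace $t$ by $t'=\min(t,\epsilon)$. Chebyshev's inequality and the pigeonhole principle give $Q(L,\epsilon)=\Omega(\epsilon/\log n)$. So Lemma 5 applies at scale $t'$ with $q=\Omega(\epsilon/\log n)$.
* Use the second part of Lemma 3 with $\tau=\epsilon$. Since $|E|\le2n^{1/6}$, this adds $\tilde O(|E|^3/\epsilon)=\tilde O(\sqrt n/\epsilon)$ nodes.

The diagram has the claimed size and differs from $f$ with probability at most $\epsilon$. Outside a negligible event, it differs only when $|L|\le3\epsilon$. By (8), its excess error is at most $\epsilon\sinh(3\epsilon/2)+n^{-\omega(1)}\le\Delta/2$.

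**Lower bounds.** For the model $(0,\mathbf w/\sqrt n)$ with $\mathbf w$ generic, we have $D\le e^{1/2}<2$. If $g$ has excess error at most $\Delta$, then (8) gives $\mathbb E[|L|\mathbf 1_{g\ne f}]\le4\Delta$. By (3) and Markov's inequality,

$$\Pr(g\ne f)\le\Pr(|L|\le\sqrt\Delta)+4\sqrt\Delta=O(\sqrt\Delta).$$

Theorems 2 and 3 now give both lower bounds. □
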